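\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A Short Proof of the Axiomatization of the Shapley-Shubik Index
for Interval Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The Shapley-Shubik index has an analogue for committees whose votes and
  decisions are numbers in $[0,1]$. Kurz, Moyouwou, and Touyem proved that,
  for at least three players, it is determined on all approximable games by
  efficiency, the null player property, homogeneous increments sharing, and
  discretizability. We give a short, self-contained proof of their theorem.
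  The axioms imply that an index differs from a multiple of the
  Shapley-Shubik index by an invariant of local increments. On the relevant
  step functions this invariant is constant, because local increments lead
  from each of them to a game in which every non-empty coalition has full
  potential influence.

  \medskip
  \noindent\textit{Math. Subj. Class.}: 91A12, 91B12.

  \noindent\textit{JEL Class.}: C71, D71.
\end{abstract}

\section{Introduction}
\label{sec_introduction}

Suppose that a committee accepts or rejects proposals according to a fixed
voting rule. The Shapley-Shubik index \cite{ShapleyShubik} measures how much
influence the rule gives to each member. It was axiomatized by Dubey
\cite{Dubey}. Later characterizations by Laruelle and Valenciano \cite{LV}
and by Malawski \cite{Malawski} use a condition of equal gains and losses: if
one coalition turns from losing to winning, then its members all gain the
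same amount, and the other players all lose the same amount.

A committee may also have to choose among several levels
\cite{FreixasZwicker,Freixas}, or to fix a real number such as a budget
share. For the latter situation Kurz \cite{Kurz} proposed an index $\Psi$.
Kurz, Moyouwou, and Touyem \cite[Theorem~2]{KMT} showed that, for $n\ge3$
players, four axioms determine $\Psi$ on all approximable games. The central
one, homogeneous increments sharing, is a quantitative version of equal gains
and losses. Their subsequent paper \cite{KMT2} treats a different system of
axioms, which includes symmetry and average convexity. We know of no earlier
proof of the theorem besides the one in \cite{KMT}.

Before passing to a limit, that proof has two stages. The first computes the
constants in the central axiom. This is a downward induction on the size of a
coalition, which simultaneously identifies the index on simple games and needs
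a separate computation to get started. The second builds a given step function
from the zero game. It runs through a sequence of coarsenings, through the
boxes of each coarsening, and through the faces of each box.

We replace each stage by a short lemma. In the first we determine the
constants only up to a common factor, for which it is enough to compare three
games at a time. In the second we start from the given step function and push
its values to $1$ on the upper boundary of the cube and to $0$ on the lower
boundary. Every move is then a local increment with a positive parameter, and
the interior of the cube is never touched. Coarsenings, the recomputation of
averages on faces, and the value of the index at the zero game are no longer
needed.

Several ingredients come from earlier work. From \cite{KMT} we take the
embedding of simple games, the use of unanimity games as test games, the idea
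of changing a step function one cell at a time in an order that preserves
monotonicity, and the final passage to the limit. Relating the coefficients
of neighboring coalitions through null players and efficiency is in the
spirit of Weber's analysis of linear values \cite{Weber}. No result of these
papers is assumed in the proof.

Section~\ref{sec_preliminaries} fixes the notation, and
Section~\ref{sec_index} recalls $\Psi$. Section~\ref{sec_axiomatization}
contains the two lemmas and ends with the main result,
Theorem~\ref{thm_main}. Section~\ref{sec_conclusion} concludes.

\section{Preliminaries}
\label{sec_preliminaries}

Let $N=\{1,\dots,n\}$ be the set of players. Subsets $S$ of $N$ are called
coalitions, and $s=|S|$. A coalition is \emph{proper} if it is neither
$\emptyset$ nor $N$. Vectors are compared coordinatewise. The vector
$(\one_S,y)$ equals $1$ on $S$ and $y$ on $N\setminus S$, and $(\zero_S,y)$ is
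defined in the same way.

\subsection{Committee decisions}

A \emph{simple game} is a monotone map $g\colon2^N\to\{0,1\}$ with
$g(\emptyset)=0$ and $g(N)=1$. Coalitions of value $1$ are \emph{winning}, and
the others are \emph{losing}. An \emph{interval simple game}, or just a
\emph{game}, is a monotone map $v\colon[0,1]^n\to[0,1]$ with $v(\zero)=0$ and
$v(\one)=1$. The \emph{potential influence} of a coalition $S$ in $v$ is the
function
\[
  \Delta v(S,y)=v(\one_S,y)-v(\zero_S,y),\qquad y\in(0,1)^{N\setminus S}.
\]
Throughout, $y$ ranges over the \emph{open} cube. Each simple game $g$ yields
a game $\tilde g(x)=g(\{i: x_i=1\})$, which satisfies
\begin{equation}
  \label{eq_embedding}
  \Delta\tilde g(S,y)=g(S)\quad\text{for all $S$ and $y$.}
\end{equation}

\subsection{Power indices}

A \emph{power index} on a class of games assigns a vector
$\Phi(v)\in\mathbb{R}^n$ to each game $v$ in the class. It is \emph{efficient}
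(E) if $\sum_i\Phi_i(v)=1$ for all these games. Player $i$ is \emph{null} in
$v$ if $v(x)$ is independent of $x_i$, and $\Phi$ has the \emph{null player
property} (NP) if $\Phi_i(v)=0$ whenever $i$ is null in $v$.

\section{The Shapley-Shubik index for interval decisions}
\label{sec_index}

Let $C(v,S)$ be the integral of $\Delta v(S,\cdot)$ over
$(0,1)^{N\setminus S}$. It exists because the integrand is a difference of
bounded monotone functions. In particular, $C(v,\emptyset)=0$ and $C(v,N)=1$.

\begin{definition}[{\cite{Kurz}, \cite[Definition~1]{KMT}}]
  The number $\Psi_i(v)$ is the mean of $C(v,S)-C(v,S\setminus\{i\})$ over all
  $n!$ orderings of the players, where $S$ consists of $i$ and the players
  after $i$.
\end{definition}

Counting the orderings that give the same $S$, we obtain
\begin{equation}
  \label{eq_psi}
  \Psi_i(v)=\sum_{S\ni i}w_s\,\bigl[C(v,S)-C(v,S\setminus\{i\})\bigr],
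  \qquad w_s=\frac{(s-1)!\,(n-s)!}{n!}.
\end{equation}

\begin{proposition}
  \label{prop_psi}
  The index $\Psi$ satisfies (E) and (NP), and it is continuous with respect
  to uniform convergence.
\end{proposition}
\begin{proof}
  For each ordering, the terms of the $n$ players telescope to
  $C(v,N)-C(v,\emptyset)=1$. If $i$ is null, then
  $C(v,S)=C(v,S\setminus\{i\})$ for all $S$. Finally,
  $|C(u,S)-C(v,S)|\le2\|u-v\|_\infty$.
\end{proof}

\section{A short proof of the axiomatization}
\label{sec_axiomatization}

We first recall the notions of \cite[Definitions~2, 3, and~5]{KMT}. A
\emph{discretization} $0=\alpha_0<\dots<\alpha_p=1$ splits $[0,1]$ into the
linearly ordered pieces
\[
  \{0\}<(0,\alpha_1)<\{\alpha_1\}<\dots<(\alpha_{p-1},1)<\{1\}.
\]
A \emph{cell} is a product of $n$ pieces, and a \emph{box} is a cell of full
dimension. Cells are partially ordered coordinatewise. A \emph{step function}
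is a map $f\colon[0,1]^n\to[0,1]$ that is constant on the cells of some
discretization. It is \emph{semi-regular} if, for every $x\in(0,1)^n$, the
value $f(x)$ is the mean of the values of $f$ on the boxes whose closure
contains $x$. It is \emph{regular} if this holds for all $x\ne\zero,\one$, and
moreover $f(\zero)=0$ and $f(\one)=1$.

Let $\G$ be the class of games that are semi-regular step functions. It
contains every game that is a regular step function. It also contains every
$\tilde g$, with $p=1$.

\begin{definition}
  An \emph{approximation} of a game $v$ is a game that is a regular step
  function and whose value on each box is attained by $v$ on the closure of
  that box. An \emph{approximation sequence} of $v$ is a sequence of
  approximations that converges uniformly to $v$ and whose mesh
  $\max_k(\alpha_k-\alpha_{k-1})$ tends to $0$. If there is such a sequence,
  then $v$ is \emph{approximable}.\footnote{As in \cite{KMT}, approximations
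  are treated as games, so that a power index can be applied to them. Making
  their monotonicity part of the definition does not shrink the class of
  approximable games. Given any regular step function $f$, let $f'$ be the
  regular step function with the same discretization that agrees with $v$ at
  the centers of the boxes. Then $\|f'-f\|_\infty\le\|v-f\|_\infty$. For
  $x\ne\zero,\one$, the value $f'(x)$ is the mean of the $2^n$ numbers
  $v(m^\pm(x_1),\dots,m^\pm(x_n))$, where $m^-(t)$ and $m^+(t)$ are the least
  and the greatest midpoint of an interval $[\alpha_{k-1},\alpha_k]$
  containing $t$. Since $m^-$ and $m^+$ are monotone, so is $f'$.}
\end{definition}

\subsection{Homogeneous increments sharing}

\begin{definition}[{\cite[Definitions~6 and~7]{KMT}}]
  \label{def_his}
  Let $S$ be a proper coalition, $\varepsilon>0$, and
  $D=\prod_{i\notin S}[a_i,b_i]$ with $0\le a_i\le b_i\le1$. A game $v$ is a
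  \emph{local increment} of a game $u$, with data $(S,\varepsilon,D)$, if
  $\Delta v(T,\cdot)=\Delta u(T,\cdot)$ for all $T\ne S$ and
  \[
    \Delta v(S,y)-\Delta u(S,y)=
    \begin{cases}
      \varepsilon&\text{if }y\in\prod_{i\notin S}(a_i,b_i),\\
      0&\text{if }y\notin D.
    \end{cases}
  \]
  A power index $\Phi$ satisfies \emph{homogeneous increments sharing} (HIS)
  if there are real numbers $\lambda(S)$ and $\gamma(S)$, depending only on
  $S$, such that for all such pairs $u,v$ in its domain
  \[
    \Phi_i(v)-\Phi_i(u)=\varepsilon\vol(D)\cdot
    \begin{cases}
      \lambda(S)&\text{if }i\in S,\\
      -\gamma(S)&\text{if }i\notin S.
    \end{cases}
  \]
\end{definition}

In \cite{KMT} the axiom has additional clauses for $S=\emptyset$ and $S=N$. We
do not need them, and omitting them only weakens the hypothesis on
$\Phi$.\footnote{The clause for $S=\emptyset$ requires all components of
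$\Phi(v)-\Phi(u)$ to be equal if $v=u+\varepsilon$ on $(0,1)^n$. It must be
read with a tacit condition on the boundary values, since for
$u(x)=\lfloor x_1\rfloor$ and $v(x)=\lceil x_2\rceil$ the axioms (E) and (NP)
give $\Phi(v)-\Phi(u)=(-1,1,0,\dots,0)$. Our proof does not depend on how the
two clauses are read.}

A local increment raises $C(\cdot,S)$ by $\varepsilon\vol(D)$ and fixes every
other $C(\cdot,T)$. By (\ref{eq_psi}), the index $\Psi$ therefore satisfies
(HIS) with the constants
\begin{equation}
  \label{eq_his_psi}
  \bigl(\lambda_\Psi(S),\gamma_\Psi(S)\bigr)=(w_s,w_{s+1}).
\end{equation}

\begin{lemma}
  \label{lemma_constants}
  Let $n\ge3$, and let $\Phi$ satisfy (E), (NP), and (HIS) on $\G$. Then there
  is a real number $\kappa$ such that
  $(\lambda(S),\gamma(S))=\kappa\cdot(w_s,w_{s+1})$ for all proper
  coalitions $S$.
\end{lemma}
\begin{proof}
  Fix a proper coalition $S$. Let $g_0$ and $g_1$ be the simple games whose
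  winning coalitions are the $K\supseteq S$ and the $K\supsetneq S$,
  respectively. By (\ref{eq_embedding}), $\tilde g_0$ is a local increment of
  $\tilde g_1$ for the coalition $S$, with $\varepsilon=\vol(D)=1$. So (E)
  gives $s\lambda(S)=(n-s)\gamma(S)$. Since also $sw_s=(n-s)w_{s+1}$, we can
  write $(\lambda(S),\gamma(S))=\kappa(S)\cdot(w_s,w_{s+1})$.

  Now let $i\notin S$ be such that $T=S\cup\{i\}$ is proper, and let $g_2$ be
  the simple game in which $K$ wins if and only if
  $K\setminus\{i\}\supsetneq S$. It differs from $g_1$ only in that $T$ loses.
  Hence $\tilde g_1$ is a local increment of $\tilde g_2$ for $T$, again with
  $\varepsilon=\vol(D)=1$. Player $i$ is null in both $\tilde g_0$ and
  $\tilde g_2$, so
  \[
    0=\Phi_i(\tilde g_0)-\Phi_i(\tilde g_2)=\lambda(T)-\gamma(S)
     =w_{s+1}\bigl(\kappa(T)-\kappa(S)\bigr).
  \]
  Thus $\kappa(S)=\kappa(\{j\})$ for every proper $S$ and every $j\in S$. As
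  $n\ge3$, any two players lie in a common proper coalition. Hence $\kappa$ is
  constant.
\end{proof}

\subsubsection{Saturating a step function}

Call a game $v$ \emph{saturated} if $\Delta v(S,\cdot)\equiv1$ for every
$S\ne\emptyset$.

\begin{lemma}
  \label{lemma_saturation}
  Every $v\in\G$ can be turned into a saturated game by finitely many local
  increments within $\G$.
\end{lemma}
\begin{proof}
  Fix a discretization for which $v$ is a semi-regular step function. Call a
  cell \emph{upper} if it has a factor $\{1\}$ and no factor $\{0\}$, and
  \emph{lower} if it has a factor $\{0\}$ and no factor $\{1\}$. Cells above
  an upper cell are upper, and cells below a lower cell are lower. A
  \emph{defect} is an upper cell on which $v<1$ or a lower cell on which
  $v>0$. A game without defects is saturated, so it suffices to show that a
  local increment within $\G$ can reduce the number of defects.

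  Suppose that there is an upper defect, and choose a maximal one, $Q$. Write
  $Q=\{\one_S\}\times P$ with $P\subseteq(0,1)^{N\setminus S}$. The coalition
  $S$ is proper because $v(\one)=1$. Raise the value on $Q$ from
  $1-\varepsilon$ to $1$. Monotonicity is preserved, since all cells strictly
  above $Q$ already have value $1$. Semi-regularity is preserved, since
  nothing changes in $(0,1)^n$. So the new game lies in $\G$, and it has one
  defect fewer.

  Among the points $(\one_T,y)$ and $(\zero_T,y)$ with $T\subseteq N$ and
  $y\in(0,1)^{N\setminus T}$, those in $Q$ are exactly the $(\one_S,y)$ with
  $y\in P$. Hence $\Delta v(S,y)$ grows by $\varepsilon$ for $y\in P$, and no
  other potential influence changes. This is a local increment with data
  $(S,\varepsilon,D)$, where $D$ is the closure of $P$. (If $P$ has a
  one-point factor, then $a_i=b_i$ for some $i$, which
  Definition~\ref{def_his} allows.)

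  If all defects are lower, choose a minimal one, $\{\zero_S\}\times P$, and
  decrease its value from $\varepsilon$ to $0$. By the symmetric argument we
  stay in $\G$, and again the only change in potential influence is that
  $\Delta v(S,y)$ grows by $\varepsilon$ for $y\in P$.
\end{proof}

The following statement contains \cite[Theorem~1]{KMT}, where the conclusion
is drawn for regular step functions.

\begin{theorem}
  \label{thm_step}
  Let $n\ge3$, and let $\Phi$ satisfy (E), (NP), and (HIS) on $\G$. Then
  $\Phi=\Psi$ on $\G$.
\end{theorem}
\begin{proof}
  By Lemma~\ref{lemma_constants} and (\ref{eq_his_psi}), the difference
  $\Theta=\Phi-\kappa\Psi$ is unchanged by local increments within $\G$. Let
  $g$ be the simple game in which only $\emptyset$ and $\{1\}$ lose. By
  (\ref{eq_embedding}), every saturated game is a local increment of
  $\tilde g$, with data $(\{1\},1,[0,1]^{n-1})$. So
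  Lemma~\ref{lemma_saturation} gives $\Theta(v)=\Theta(\tilde g)$ for all
  $v\in\G$.

  Both $\Phi$ and $\Psi$ satisfy (NP) and (E). Each player $i$ is null in some
  game of $\G$, for instance in $x\mapsto\lfloor x_j\rfloor$ with $j\ne i$.
  Hence the constant $\Theta_i$ is $0$, that is, $\Phi=\kappa\Psi$ on $\G$.
  Summing over the players gives $\kappa=1$.
\end{proof}

\subsection{The characterization of \texorpdfstring{$\Psi$}{Psi}}

\begin{definition}[{\cite[Definition~9]{KMT}}]
  A power index $\Phi$ is \emph{discretizable} (D) if $\Phi(f^h)\to\Phi(v)$
  for every approximable game $v$ and every approximation sequence $(f^h)$
  of $v$.
\end{definition}

By Proposition~\ref{prop_psi} and (\ref{eq_his_psi}), the index $\Psi$
satisfies all four axioms as stated here.

\begin{theorem}[{Kurz, Moyouwou, and Touyem \cite[Theorem~2]{KMT}}]
  \label{thm_main}
  If a power index $\Phi$ on the interval simple games with $n\ge3$ players
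  satisfies (E), (NP), (HIS), and (D), then $\Phi(v)=\Psi(v)$ for every
  approximable game $v$.
\end{theorem}
\begin{proof}
  Let $(f^h)$ be an approximation sequence of $v$. Its members lie in $\G$, so
  (D), Theorem~\ref{thm_step}, and Proposition~\ref{prop_psi} give
  \[
    \Phi(v)=\lim_{h\to\infty}\Phi(f^h)=\lim_{h\to\infty}\Psi(f^h)=\Psi(v).
    \qedhere
  \]
\end{proof}

\section{Conclusion}
\label{sec_conclusion}

The characterization of $\Psi$ rests on two facts of connectedness. For
$n\ge3$, any two proper coalitions are linked through proper coalitions by
adding and removing single players. This leaves one free factor in (HIS). Any
two games in $\G$ are linked by local increments and their reversals. This
leaves one free additive vector. The null player property removes the vector,
and efficiency fixes the factor.

The first fact fails for $n=2$, where the coalitions $\{1\}$ and $\{2\}$ are
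not linked. This accounts for the additional parameter in the two-player
indices of \cite[Lemma~2]{KMT}. Approximability is used only in the passage to
the limit, and the averaging rule for regular step functions plays no role in
the two lemmas beyond being left undisturbed.

\end{document}
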